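# Divergence of the Inverse Power Method and Accumulating Eigenvalues for the $p$-Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse power method for the Dirichlet $p$-Laplacian is known to converge to an eigenfunction along a subsequence. We prove that the whole sequence can diverge. For every $1<p<2$ and $n\ge3$ we construct a bounded open set in $\mathbb R^n$ with two components between which the mass of the iterates moves back and forth forever. On suitable connected domains, the Rayleigh quotients violate any prescribed convergence rate infinitely often. Both results rest on an instability of eigenfunctions that vanish to high order along a subspace of codimension two. The same instability shows that, for $1<p<2$ and $n\ge 3$, the spectrum of the $p$-Laplacian on the Euclidean ball is not discrete: it has infinitely many finite accumulation points.

## 1 Introduction

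Power methods are the standard tool for nonlinear eigenproblems $\partial J(u)\ni\lambda\,\partial H(u)$ with homogeneous convex functionals. The model case is $J(u)=\frac1p\|\nabla u\|_p^p$ and $H(u)=\frac1p\|u\|_p^p$ on $W^{1,p}_0(\Omega)$, where $\Omega\subset\mathbb R^n$ is open and bounded. We write $\Phi(a)=|a|^{p-2}a$ for scalars and vectors.

**Definition 1 (Eigenfunction, Rayleigh quotient).** A nonzero $u\in W_0^{1,p}(\Omega)$ is an eigenfunction with eigenvalue $\lambda$ if $-\Delta_pu=\lambda\Phi(u)$ weakly in $\Omega$. The Rayleigh quotient is $R=J/H$.

Starting from $u^0$ with $\|u^0\|_p=1$, the inverse power method determines $u^{j+1}=T_\Omega u^j\in W^{1,p}_0(\Omega)$ and $\lambda_j>0$ by
$$-\Delta_pu^{j+1}=\lambda_j\Phi(u^j),\qquad\|u^{j+1}\|_p=1.\tag{IPM}$$
We call $(u^j)$ the orbit of $u^0$. For $p=2$ every orbit converges, and it does so geometrically. We show that both properties fail for $1<p<2$ and $n\geq3$.

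### Related work and contributions of the paper

Hynd and Lindgren [10] proved that the iterates, rescaled by the first eigenvalue, converge to a ground state or to zero. The second alternative contains all orbits that approach higher eigenfunctions. Ercole [6] and Laubmann, Friedrich and Tenbrinck [11, Theorem 2] obtained convergence of a subsequence in Banach spaces. The dual-norm method of [12] has a guarantee of the same kind. Bobkov and Galimov [3, Remark 3.3] raise the question of whole-sequence convergence for a balanced variant of (IPM). Their experiments and those in [11] display long plateaus of the Rayleigh quotient.

Whether the spectrum is discrete is a classical question, see [15]. Eigenvalues outside the Ljusternik–Schnirelmann sequence were found by Bobkov [2], and for every $p\ne2$ in [20]. In the opposite direction, [19] shows that a given bounded part of the spectrum is finite on generic domains when $p$ is close to $2$.

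For $1<p<2$ and $n\ge3$ we prove the following.

- **The subsequence in [11, Theorem 2] cannot be removed, even for the Dirichlet $p$-Laplacian.** On a disjoint union of two balls with planar slits, there is an orbit that does not converge (Theorem 2(b)).
- **There is no universal rate.** Given $\varepsilon_j\to0$, there is an orbit on a connected slit ball whose eigenvalue error is at least $\varepsilon_j$ infinitely often (Theorem 2(a)). It passes through infinitely many plateaus, although every step is solved exactly.
- **The spectrum of the ball has infinitely many finite accumulation points.** Accumulation occurs on every bounded domain that has enough dihedral symmetry, depending on $p$, and meets the symmetry axis. This includes the cube for $p\le3/2$ (Theorem 1 and Corollary 1).

The mechanism is the following. Suppose an eigenfunction behaves like $r^k$, where $r$ is the distance to a subspace of codimension two. Lift it by a small amount $t$ along that subspace. If $k$ is large, this raises $J$ by about $t^{p+2/(k-1)}$ and raises $H$ by about $t^{p+2/k}$. The second term dominates, so there are infinitely many unstable directions. Slits in the nodal set leave the eigenfunction unchanged and can switch this instability on and off at any scale.

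Several tools are adaptations of known ones. The topological argument in Theorem 1 resembles Clark's theorem for sublinear problems [5]. Lemma 2 uses Caffarelli's iteration over scales [4]. The linearization in Proposition 1 is in the spirit of Fleckinger-Pellé and Takáč [8] and of Figalli and Zhang [7].

### Structure of this work

Section 2 studies high-order zeros and proves the result on the spectrum. Section 3 analyzes (IPM) on slit balls. Section 4 constructs the slow and the divergent orbits, and Section 5 lists what remains open.

### Notation and prerequisites

Throughout, $1<p<2$, $q=p/(p-1)$ and $n\ge3$. We write $A\approx B$ if $cB\le A\le CB$. The Bregman distance $D(a,b)=\frac1p(|a+b|^p-|a|^p)-\Phi(a)\cdot b$ satisfies
$$D(a,b)\approx(\Phi(a+b)-\Phi(a))\cdot b\approx\min\{|b|^p,|a|^{p-2}|b|^2\}.\tag{1}$$

We freely use the weak comparison principle, the strong maximum principle, Hopf's lemma, and the simplicity of the first eigenvalue on domains [9, 15]. We also use $L^\infty$ bounds and the Harnack and weak Harnack inequalities [18], as well as $C^{1,\alpha}$ estimates [14, 17].

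The map $T_\Omega$ is continuous from the unit sphere of $L^p$ to $W^{1,p}_0$. By (1), its modulus of continuity is uniform over all open $\Omega$ of full measure in a fixed ball. The iterates and multipliers also depend continuously on $\Omega$ under Mosco convergence of the spaces $W_0^{1,p}(\Omega)$.

**Lemma 1 (Basic properties, cf. [6, 10, 11]).** *For $j\ge0$,*
$$\lambda_{j+1}\le R(u^{j+1})=\lambda_j\langle\Phi(u^j),u^{j+1}\rangle\le\lambda_j.$$
*The step $\|u^{j+1}-u^j\|_p$ tends to zero, uniformly over all orbits, as $R(u^{j+1})/\lambda_j\to1$. Every orbit is precompact in $L^p$, and its cluster points are eigenfunctions with eigenvalue $\lim\lambda_j$. If $u^0$ is bounded, the orbit is bounded in $L^\infty$.*

*Proof.* Testing (IPM) with $u^{j+1}$ gives the equality and the last inequality. Testing the next step with $u^{j+1}$ gives $\lambda_{j+1}\le R(u^{j+2})^{1/q}R(u^{j+1})^{1/p}$, which yields the first inequality. The claim on the steps is uniform convexity of $L^p$. The cluster points are then fixed points of $T_\Omega$. Finally, $\|u^{j+1}\|_\infty\le C\|u^j\|_s\le C\|u^j\|_\infty^{1-p/s}$ for large $s$. ∎

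## 2 High-order zeros and the spectrum

Write $x=(z,y)\in\mathbb C\times\mathbb R^{n-2}$ and $r=|z|$, and call $\{z=0\}$ the *axis*. For $m\ge2$ let
$$S=\{0<\arg z<\pi/m\},\qquad M=\{\operatorname{Im}z^m=0\}.$$
A function is called *odd* if it changes sign under reflection in each of the $m$ hyperplanes that form $M$.

### 2.1 Estimates in a wedge

By [1] there is an odd $p$-harmonic function $h=r^k\varphi(\arg z)$ that is positive in $S$. The zeros of $\varphi$ are simple, $|\nabla h|\approx r^{k-1}$, and $k>1$ is determined by
$$\frac{(k-1)^2}{k^2+k\frac{2-p}{p-1}}=\Big(1-\frac1m\Big)^2.\tag{2}$$
In particular, $k\to\infty$ as $m\to\infty$.

We use the boundary Harnack inequality of Lewis and Nyström [13, Theorem 2] in the following form. Let $v$ be positive and $p$-harmonic in $S\cap B_\rho$, where $B_\rho$ is centered on the axis, and let $v$ vanish continuously on $\partial S\cap B_\rho$. Then, for all $\theta$ below a fixed constant,
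$$\operatorname*{osc}_{S\cap B_{\theta\rho}}\log(v/h)\le C\theta^\alpha.\tag{3}$$
The constants depend only on $n,p,m$.

**Lemma 2 (Wedge estimates).** *Let $Q$ be a ball centered on the axis, $\kappa\in(1,k)$ and $\ell=\lceil k\rceil+1$. Let $W^0,\dots,W^\ell$ be odd, with $0\le W^i\le C_0$ in $S\cap Q$ and*
$$-\Delta_pW^{i+1}=\mu_i\Phi(W^i)\ \text{ in }Q,\qquad0<\mu_i\le C_0.$$
*Assume that $W=W^\ell$ is at least $1/C_0$ at some point $x_1\in S\cap Q$ with $\operatorname{dist}(x_1,\partial Q)\ge1/C_0$. Then in $S\cap\frac12Q\cap\{r<r_0\}$,*
$$ch\le W\le Cr^\kappa,\qquad cr^{k-1}\le|\nabla W|\le Cr^{\kappa-1}.\tag{4}$$
*The constants $c,C,r_0$ depend only on $n,p,m,Q,C_0,\kappa$.*

*Proof.* All balls $B_\rho$ below are centered on the axis. Suppose that $w$ is odd and nonnegative in $S$, and that on $B_{2\rho}$ we have $|w|\le A$ and $|\Delta_pw|\le\delta A^{p-1}\rho^{-p}$ with $\delta\le1$. Let $\bar w$ be its $p$-harmonic replacement in $B_\rho$, which is again odd and nonnegative in $S$. Testing with $w-\bar w$ and interpolating with the $C^{1,\alpha}$ estimates gives an exponent $\gamma_0>0$ with
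$$|w-\bar w|+\rho|\nabla(w-\bar w)|\le CA\delta^{\gamma_0}\quad\text{on }B_{\rho/2}.\tag{5}$$

*Step 1: upper bounds.* Suppose $|W^i|\le Cr^a$, and set $b=\min\{a+q,\kappa\}$. If $|W^{i+1}|\le K\rho^b$ on $B_{2\rho}$, then (3) and (5) give
$$|W^{i+1}|\le CK\rho^b\big(\theta^k+K^{-(p-1)\gamma_0}\big)\le K(\theta\rho)^b\quad\text{on }B_{2\theta\rho}.$$
Here we first choose $\theta$ small and then $K$ large. Iterating over scales gives $|W^{i+1}|\le Cr^b$ on a slightly smaller ball.

Starting from $a=0$, we obtain the bound $Cr^\kappa$ for $W^{\ell-1}$ and $W^\ell$ on $\frac34Q$. The upper bound for $\nabla W$ follows from interior estimates.

*Step 2: lower bounds.* We have $W\ge1/(2C_0)$ on a ball of fixed radius around $x_1$. So in $S\cap Q$, the function $W$ lies above a fixed multiple $Y$ of the $p$-capacitary potential of that ball. By Harnack's inequality and (3), $Y\ge ch$ near the axis in $\frac34Q$.

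Now fix $x=(z,y)$, and let $\bar w$ be the replacement of $W$ in $B_\rho(0,y)$, where $\rho=Kr$. By comparison, $\bar w\ge Y\ge ch$ in $S$. By (3), $\bar w=b\,h\,(1+O(K^{-\alpha}))$ on $B_{2r}(0,y)$ for some $b\ge c$. For a large fixed $K$, interpolation yields $|\nabla\bar w(x)|\ge cr^{k-1}$.

Apply Step 1 with an exponent $\kappa'>k-p\gamma_0$. Then (5) holds with $A=C\rho^{\kappa'}$ and $\delta=C\rho^p$, so $|\nabla(W-\bar w)(x)|=o(r^{k-1})$. ∎

Let $\psi$ be Lipschitz and supported in $\frac12Q\cap\{r<r_0\}$. From (1) and (4) we get, for $0<s<\frac12$,
$$\int D(\nabla W,s\nabla\psi)\le C\int_0^{r_0}\min\{s^p,s^2r^{-(k-1)(2-p)}\}\,r\,dr\le Cs^\beta\log\frac1s,\tag{6}$$
where $\beta=\min\{2,\,p+\frac2{k-1}\}$. If $k(2-p)>2$, then $p+2/k<\beta$. In that case we fix $\kappa\in(1,k)$ and $\gamma>0$ such that
$$\int D(\nabla W,s\nabla\psi)\le Cs^{\,p+2/\kappa+\gamma}.\tag{7}$$

### 2.2 Accumulation of eigenvalues

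**Theorem 1 (Accumulation of eigenvalues).** *Let $1<p<2$ and $n\ge3$, and let $m\ge2$ satisfy*
$$\frac{p^2(p-1)}{2(p^2-2p+2)}<\Big(1-\frac1m\Big)^2.\tag{8}$$
*Let $\Omega$ be a bounded domain that meets the axis and is invariant under the reflections in $M$. Let $\lambda_*$ be the first eigenvalue of $\Omega\cap S$. Then $\lambda_*$ is the limit of a strictly increasing sequence of Dirichlet eigenvalues of $-\Delta_p$ on $\Omega$.*

*Proof.* The left side of (2) increases in $k$. Inserting $k=2/(2-p)$ shows that (8) is equivalent to $k(2-p)>2$.

The set $\Omega\cap S$ is connected, as one sees by folding paths. Extend its positive first eigenfunction to an odd function $U$ with $\|U\|_p=1$. This is an eigenfunction on $\Omega$ with eigenvalue $\lambda_*$, and Lemma 2 applies with $W^i=U$.

Let $X$ consist of the normalized functions in $W^{1,p}_0(\Omega)$ that are invariant under rotation of $z$ by $2\pi/m$. Define
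$$\iota u(z,y)=-u(\bar z,y).$$
This involution acts on $X$, preserves $R$ and commutes with $T_\Omega$. Its fixed points in $X$ are odd, so they satisfy $R\ge\lambda_*$.

*Step 1: infinitely many unstable directions.* Take $\psi=\chi(r)\zeta(y)$, supported as in (6), with $\chi=1$ near $0$. Let $\zeta$ range over the unit sphere $\mathbb S^d$ of a $(d+1)$-dimensional space of test functions, where $d$ is arbitrary. The equation for $U$ gives
$$\|\nabla(U+t\psi)\|_p^p-\lambda_*\|U+t\psi\|_p^p=p\int D(\nabla U,t\nabla\psi)-p\lambda_*\int D(U,t\psi).$$
Uniformly in $\zeta$, we have $|\zeta|\ge c$ on a set of measure at least $c$. Moreover, $|U|\le t$ for $r\le ct^{1/\kappa}$. Hence the last integral is at least $ct^{p+2/\kappa}$.

By (7), the right side is negative for small $t$ and all $\zeta$. Normalizing $U+t\psi$ gives a continuous map
$$G:\mathbb S^d\to X\cap\{R<\lambda_*\},\qquad G(-\zeta)=\iota G(\zeta).$$

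*Step 2: deformation by the inverse power method.* Suppose that $(a,\lambda_*)$ contains no eigenvalue, and fix $a'\in(a,\lambda_*)$. The set $K=X\cap\{R\le a'\}$ is compact in $L^p$, and $u\ne\iota u$ on $K$. So there are a number $d$ and a bounded linear map $P:L^p\to\mathbb R^d$ with $P(u-\iota u)\ne0$ on $K$.

Take $G$ for this $d$. By Lemma 1, along the orbit of each $G(\zeta)$ the Rayleigh quotient decreases to an eigenvalue, which is at most $a$. By continuity, monotonicity and compactness, $T_\Omega^NG(\mathbb S^d)\subset K$ for some $N$. Then
$$\zeta\mapsto P(1-\iota)T_\Omega^NG(\zeta)$$
is a continuous map $\mathbb S^d\to\mathbb R^d\setminus\{0\}$ that commutes with the antipodal map. This contradicts the Borsuk–Ulam theorem. ∎

**Corollary 1 (Ball, cube and ellipsoids).** *Let $n\ge3$. For every $1<p<2$, the Dirichlet spectrum of $-\Delta_p$ on a ball has an unbounded set of finite accumulation points. The spectrum is also not discrete on a cube if $1<p\le3/2$, and on any rectangular box or ellipsoid if $1<p\le5/4$.*

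*Proof.* For the ball, (8) holds for all large $m$, and $\lambda_*\to\infty$ as $m\to\infty$. For the cube take $m=4$, and for boxes and ellipsoids take $m=2$. ∎

## 3 The inverse power method on slit balls

Fix $m$ with $(k-1)(2-p)>2$. Let $\mathbb B$ be the unit ball and $\Sigma=\mathbb B\cap S$. Let $U$ and $\lambda_*$ be as above for $\Omega=\mathbb B$. For an open set $O\subset(0,\frac12)$ define
$$\Omega_O=(\mathbb B\setminus M)\cup\{r\in O,\ |y|<\tfrac12\}.$$
So we cut the ball along $M$ and reopen some *windows*. The set $\Omega_O$ is open, it is connected if $O\ne\emptyset$, and $U$ is an eigenfunction on it for every $O$.

Sets of codimension two have zero $p$-capacity. Hence, if $O$ is a finite union of intervals, $W^{1,p}_0(\Omega_O)$ consists of the functions in $W^{1,p}_0(\mathbb B)$ whose trace on $M$ vanishes outside the windows [9, Theorem 4.5]. These spaces are therefore Mosco continuous when the endpoints of the intervals move, including when an interval shrinks to a point. They are also Mosco continuous along arbitrary increasing unions.

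Let $\hat y$ be $y$ with the sign of $y_1$ reversed. Let $\mathcal K\subset L^p(\mathbb B)$ be the closed cone of functions that are invariant under rotation of $z$ by $2\pi/m$ and satisfy
$$\iota u(z,y)=u(z,\hat y),\qquad u\ge\iota u\ \text{ on }\{y_1>0\},\qquad u+\iota u\ge0\ \text{ on }S.$$
The iteration on $\Omega_O$ preserves $\mathcal K$. Indeed, it preserves the symmetries. The two inequalities then follow by comparison, since they are equalities on $\{y_1=0\}$ and on $\partial S$, respectively.

The symmetries of $\mathcal K$ permute the $2m$ sectors transitively. Our initial function will be
$$u^0=\frac{U+\eta_0y_1}{\|U+\eta_0y_1\|_p}\in\mathcal K\tag{9}$$
with a small $\eta_0>0$.

### 3.1 Stability when the windows avoid the axis

**Proposition 1 (Stability).** *There is $\rho_0\in(0,\frac12)$ with the following property. For every $\rho'\in(0,\rho_0)$ there is $\delta'>0$ such that, for all open $O\subset(\rho',\rho_0)$, every normalized $w\in\mathcal K$ with $\|w-U\|_p<\delta'$ has an orbit on $\Omega_O$ that converges to $U$.*

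*Proof.* In Steps 1–3 all integrals are over $\Sigma$. Since $\Sigma$ is convex, $\log U$ is concave there; this is [16] together with approximation by smooth convex domains. Hence $\nabla U\ne0$ almost everywhere, and
$$U/|\nabla U|\to0\quad\text{at }\partial\Sigma.\tag{10}$$
Moreover, $\nabla U$ is bounded. Put
$$\mathcal A(f)=\int\Phi'(\nabla U)\nabla f\cdot\nabla f\approx\int|\nabla U|^{p-2}|\nabla f|^2,\qquad\mathcal M(f)=(p-1)\int U^{p-2}f^2.$$
Let $V(\rho',\rho_0)$ be the space of $f\in W^{1,p}(\Sigma)$ with $\int\Phi(U)f=0$ whose trace vanishes outside
$$\Gamma=\partial S\cap\{\rho'\le r\le\rho_0,\ |y|\le\tfrac12\}.$$

*Step 1: Hardy inequalities.* Let $g(s)=(1+s^2)^{p/2}-1$, so that $D(a,b)\approx|a|^pg(|b|/|a|)$. For $b\ge0$ and $\varepsilon>0$,
$$pg(s)\le sg'(s)\le2g(s),\qquad|g'(s)|\,b\le\varepsilon g(s)+C_\varepsilon g(b).$$
For $e\in C_c^\infty(\Sigma)$, test the equation of $U$ with $Ug(e/U)$. This gives
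$$(p-1)\int|\nabla U|^pg(e/U)\le\int|\nabla U|^{p-1}|g'(e/U)||\nabla e|.$$
After absorbing and using density, we obtain for all $e,f\in W^{1,p}_0(\Sigma)$
$$\int|\nabla U|^pg(e/U)\le C\int D(\nabla U,\nabla e),\qquad\int|\nabla U|^p\frac{f^2}{U^2}\le C\mathcal A(f).\tag{11}$$
The second inequality follows from the first with $e=\eta f$ and $\eta\to0$.

If $f\in W_0^{1,p}(\Sigma)$ and $\mathcal A(f)<\infty$, then
$$\mathcal A(f)-\lambda_*\mathcal M(f)=\int U^2\,\Phi'(\nabla U)\nabla\tfrac fU\cdot\nabla\tfrac fU.\tag{12}$$
For compactly supported $f$, this follows by testing with $f^2/U$. In general, multiply $f$ by a cutoff function of $U/\delta$ and use (11).

*Step 2: the linearized inequality.* We claim that, if $\rho_0$ is small, then for every $\rho'$
$$\mathcal A(f)>\lambda_*\mathcal M(f)\quad\text{for all nonzero }f\in V(\rho',\rho_0)\text{ with }\mathcal A(f)<\infty.\tag{13}$$

Let $Z_\rho=\Sigma\cap\{r<\rho,\ |y|<\frac34\}$ with $\rho$ small, and put $\sigma=(\kappa-1)(2-p)>0$, taking $\kappa>k-1$. By (4), $\int_{Z_\rho}r^{-\sigma}|\nabla f|^2\le C\mathcal A(f)$. The trace of $f$ vanishes for $r<\rho'$, so the angular Poincaré inequality shows that $\int_{Z_\rho}r^{-\sigma-2}f^2$ is finite. An integration by parts in $r$ then gives
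$$\int_{Z_\rho}r^{-\sigma-2}f^2\le\frac4{\sigma^2}\int_{Z_\rho}r^{-\sigma}|\partial_rf|^2\le C\mathcal A(f),\tag{14}$$
with $C$ independent of $\rho'$. Since $U\ge cr^k\varphi$ and $\varphi^{p-2}$ is integrable, the Sobolev inequality in the angle yields
$$\int_{Z_\rho}U^{p-2}f^2\le C\int_{Z_\rho}r^{-k(2-p)}\big(f^2+r^2|\nabla f|^2\big)\le C\rho^{\,p-(k-\kappa)(2-p)}\mathcal A(f).\tag{15}$$
The exponent of $\rho$ is positive.

If the claim fails, there are $f_i$, belonging to radii $\rho_0\to0$, with $\mathcal M(f_i)=1$ and $\mathcal A(f_i)\le\lambda_*$. A subsequence converges weakly in $H^1(\Sigma)$ to some $f$ with zero trace and $\int\Phi(U)f=0$.

No mass is lost at $\partial\Sigma$. Inside $Z_\rho$ this is (15). Outside $Z_\rho$, take a cutoff $\chi$ that equals $1$ there and vanishes near $\{r=0,\ |y|\le\frac12\}$. By (4) and (14), $\mathcal A(\chi f_i)$ is bounded, so (10) and (11) apply to $\chi f_i$ for large $i$.

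Thus $\mathcal M(f)=1$ and $\mathcal A(f)\le\lambda_*$. By (12), $f$ is a multiple of $U$. This contradicts $\int\Phi(U)f=0$.

*Step 3: the nonlinear inequality.* Fix $\rho_0$ as in Step 2, and fix $\rho'$. We claim that there is $c>0$ such that all $e\in V(\rho',\rho_0)$ of small $W^{1,p}$ norm satisfy
$$\int(\Phi(\nabla U+\nabla e)-\Phi(\nabla U))\cdot\nabla e\ \ge\ (\lambda_*+c)\int(\Phi(U+e)-\Phi(U))\,e.\tag{16}$$

Otherwise there are $e_i\to0$ that violate (16) with $c=1/i$. Let $\eta_i^2\to0$ be the integral on the right for $e=e_i$. Then
$$\int g(|\nabla e_i|)\le C\int D(\nabla U,\nabla e_i)\le C\eta_i^2.$$
Hence a subsequence of $e_i/\eta_i$ converges weakly in $W^{1,p}$ and almost everywhere to some $f\in V(\rho',\rho_0)$. Poincaré's inequality gives $\int g(e_i)\le C\eta_i^2$. It follows that $F_i=g(e_i)/\eta_i^2$ is bounded in $W^{1,1}(\Sigma)$.

The functions $D(U,e_i)/\eta_i^2$ are uniformly integrable. We check this in three regions.

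- On compact subsets of $\Sigma$ they are bounded by $CF_i$, and $F_i$ is bounded in $L^{n/(n-1)}$.
- Near $\Gamma$, Hopf's lemma gives $|\nabla U|\approx1$ and $U\approx d:=\operatorname{dist}(\cdot,\partial\Sigma)$. There they are bounded by $Cd^{p-2}F_i$. The trace inequality on parallel hyperplanes bounds their integral over $\{d<\delta\}$ by $C\delta^{p-1}$.
- Near the rest of $\partial\Sigma$, apply (10) and (11) to $\chi e_i$. Here $\chi$ vanishes near $\Gamma$, and $\nabla\chi$ is supported where $|\nabla U|\approx1$.

Vitali's theorem now gives $\mathcal M(f)=1$.

On compact subsets of $\{\nabla U\ne0\}\cap\Sigma$, the functions $\mathbf 1_{\{|\nabla e_i|\le\sqrt{\eta_i}\}}\nabla e_i/\eta_i$ are bounded in $L^2$ and converge weakly to $\nabla f$. Expanding the left side of (16) on these sets gives $\mathcal A(f)\le\lambda_*$. This contradicts (13).

*Step 4: attraction.* Let $w\in\mathcal K\cap W^{1,p}_0(\Omega_O)$ be normalized, with $\|w-U\|_{W^{1,p}}<\delta$ and $\delta$ small. Write $w=a(U+e)$ with $\int_{\mathbb B}\Phi(U)e=0$. By symmetry, $e|_\Sigma\in V(\rho',\rho_0)$, and (16) holds with integrals over $\mathbb B$.

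Suppose $w$ is an eigenfunction. Its eigenvalue $\lambda$ is then less than $\lambda_*+c$. Testing the equations of $U+e$ and $U$ with $e$ gives equality in (16) with $\lambda$ in place of $\lambda_*+c$. Hence $w=U$.

For general $w$, apply (16) to $te$, divide by $t$ and integrate over $t\in(0,1)$. This gives $\int D(\nabla U,\nabla e)\ge(\lambda_*+c)\int D(U,e)$, and therefore
$$R(w)\ge\lambda_*+c_1\|w-U\|_p^2.$$

Choose $\delta_1$ such that $\|w-U\|_p\le\delta_1$ implies $\|T_{\Omega_O}w-U\|_{W^{1,p}}<\delta$ for all $O$. The set of normalized $w\in\mathcal K\cap W_0^{1,p}(\Omega_O)$ with
$$\|w-U\|_p\le\delta_1,\qquad R(w)\le\lambda_*+c_1\delta_1^2$$
is then invariant, and its only eigenfunction is $U$. So all orbits in it converge to $U$. For small $\delta'$, the first iterate of any $w$ as in the statement lies in this set. ∎

### 3.2 Instability when a window reaches the axis

Now let $O$ contain an interval $(0,\rho)$. Adding the segment $\{r=0,\ |y|<\frac12\}$ to $\Omega_O$ does not change the Sobolev space. The iterates therefore solve (IPM) in a small ball $Q\subset\{y_1>0\}$ centered on the axis.

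Put $I=\{y:(0,y)\in\frac14Q\}$. We call an eigenfunction $w\in\mathcal K$ *flat* if $w(0,\cdot)=0$ on $I$. For example, $U$ is flat.

**Proposition 2 (Instability).**

*(a) The orbit of (9) on $\Omega_O$ has a cluster point that is not flat.*

*(b) Let $\mathcal C\subset\mathcal K$ be an $L^p$-compact set of normalized eigenfunctions with eigenvalue $\lambda_*$. Then the flat ones form a relatively open and closed subset of $\mathcal C$.*

*Proof. Step 1: odd comparison functions.* For a bounded orbit $(u^j)$ in $\mathcal K$, let $W^0=\frac12(u^0+\iota u^0)$ and solve
$$-\Delta_pW^{j+1}=\lambda_j\Phi(W^j)\ \text{ in }Q,\qquad W^{j+1}=\tfrac12(u^{j+1}+\iota u^{j+1})\ \text{ on }\partial Q.$$
By uniqueness and comparison, $W^j$ is odd and nonnegative in $S$, and
$$\iota u^j\le W^j\le u^j\quad\text{in }Q.$$

A flat eigenfunction $w$ has $\iota w>0$ somewhere in $S\cap Q$. Otherwise $w\ge0$ in $Q$, and so $w=0$ in $Q$ by the strong maximum principle. Since $w\ge|\iota w|$ in $\Sigma\cap\{y_1>0\}$, the same principle and the symmetries then give $w\equiv0$, which is impossible.

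Consequently, Lemma 2 applies to $W^j$ with uniform constants whenever $j\ge\ell$ and $u^j$ is close to a given compact set of flat eigenfunctions.

*Step 2: growth along the axis.* Assume that (4) holds for $W^j$ and $W^{j+1}$. Fix $\psi$ as in (6), with $0\le\psi\le1$ and $\psi=1$ near $\{0\}\times\bar I$. Put
$$e=u^{j+1}-W^{j+1}\ge0,\qquad f=\lambda_j\big(\Phi(u^j)-\Phi(W^j)\big)\ge0.$$
Test the difference of the two equations with $(s\psi-e)_+$. Convexity of $D(a,\cdot)$ gives
$$\int f\,(s\psi-e)_++\int_{\{e<s\psi\}}D(\nabla W^{j+1},\nabla e)\le\int D(\nabla W^{j+1},s\nabla\psi).\tag{17}$$

Let $\varrho(t)=c\,t^{1/\kappa}$, with $c$ so small that $|W^j|,|W^{j+1}|\le t/2$ for $r\le16\varrho(t)$. Define
$$E_j(t)=\{y\in I:\ u^j\ge t\text{ on }B_{\varrho(t)}(0,y)\}.$$
We claim that, for small $t$,
$$|E_j(t)\setminus E_{j+1}(2t)|\le Ct^\gamma.\tag{18}$$

Write $\varrho=\varrho(t)$ and take $s=Kt$ with a large fixed $K$. On the union of the balls $B_\varrho(0,y)$ with $y\in E_j(t)$, we have $f\ge ct^{p-1}$. By (17) and (7), the part of this union where $e<s/2$ has measure at most $C\varrho^2t^\gamma$. By Fubini's theorem, $e\ge s/2$ on at least half of $B_\varrho(0,y)$ for all $y\in E_j(t)$ outside a set of measure $Ct^\gamma$.

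For such $y$, the function $v=u^{j+1}+t$ is nonnegative on $B_{16\varrho}(0,y)$ and satisfies $-\Delta_pv\ge-Ct^{p-1}$ there. The weak Harnack inequality gives
$$u^{j+1}\ge cs-Ct\ge2t\quad\text{on }B_{2\varrho}(0,y),$$
if $K$ is large. Since $\varrho(2t)\le2\varrho$, this proves (18).

*Step 3: proof of (a).* For the orbit of (9), $W^0$ is a positive multiple of $U$. We put $W^j=W^0$ for $j<0$, with multiplier $\lambda_*$. Every $W^j$ is positive in $S\cap Q$.

Suppose all cluster points are flat. By Step 1, (18) then holds for all $j\ge0$ with uniform constants. For small $t$ we have $E_0(t)=I$, because $u^0\ge c>0$ near $\{0\}\times\bar I$.

Fix a small $t_*$ and start from $E_0(2^{-j}t_*)=I$. Summing (18) gives
$$|E_j(t_*)|\ge|I|-Ct_*^\gamma>0\quad\text{for every }j.$$
Thus $\sup_Iu^j(0,\cdot)\ge t_*$ for all $j$. The iterates converge to their cluster points locally uniformly in $Q$, so this is a contradiction.

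*Step 4: proof of (b).* On $\mathcal C$, convergence in $L^p$ implies locally uniform convergence in $Q$. So the flat eigenfunctions form a closed subset.

Let $w\in\mathcal C$ be close to a flat one. Apply Steps 1 and 2 to the constant orbit $u^j=w$ with $j=\ell$, and write $W=W^{\ell+1}$ and $w_0=w(0,\cdot)\ge0$. Summing (18) over dyadic levels gives
$$|\{y\in I:0<w_0(y)<t\}|\le Ct^\gamma,\tag{19}$$
with $C$ uniform in $w$. Since $w_0$ is uniformly small, the set $\{w_0=0\}$ has positive measure in $I$. We show that $\{w_0>0\}$ is empty, by an argument of De Giorgi type.

Choose $\kappa_1<k$ close to $k$. For small $s$ put $\varrho=s^{1/(\kappa_1-1)}$ and $Z=\{|z|<\varrho\}\times I$. By (4), $|\nabla W|\le Cs$ and $|W|\le C\varrho s$ for $r\le4\varrho$.

For a suitable $C$, the function $v=w+C\varrho s$ satisfies $v\ge|w|$ there, and hence $|\Delta_pv|\le\lambda_*v^{p-1}$. By Harnack's inequality there is a constant $K$ such that, for small $s$, the function $e=w-W$ satisfies
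$$e\le s/3\ \text{ on }B_\varrho(0,y)\ \text{ if }w_0(y)=0,\qquad e\ge s\ \text{ on }B_\varrho(0,y)\ \text{ if }w_0(y)\ge Ks.$$

Let $F$ be $e/s$ truncated to $[\frac13,\frac23]$. By (19), $\nabla F$ vanishes outside a fraction $Cs^\gamma$ of $Z$. On $Z$ we have $D(\nabla W,\nabla e)\ge c|\nabla e|^p-Cs^p$. So (17) and (6), with $\beta=p+\frac2{k-1}$, give
$$\frac1{|Z|}\int_Z|\nabla F|^p\le C+Cs^{\frac2{k-1}-\frac2{\kappa_1-1}}\log\frac1s\le Cs^{-\varepsilon}.$$
Here $\varepsilon>0$ is as small as we like if $\kappa_1$ is close to $k$.

By Hölder's inequality, the mean of $|\nabla F|$ over $Z$ is at most $Cs^{\gamma/q-\varepsilon/p}$. Poincaré's inequality on a suitable slice $\{z\}\times I$ yields
$$|\{w_0=0\}|\cdot|\{w_0\ge Ks\}|\le Cs^{\gamma/q-\varepsilon/p}.$$
We choose $\varepsilon<\gamma p/q$ and let $s\to0$. Then $\{w_0>0\}$ is a null set. It is also open, so $w$ is flat. ∎

## 4 Slow convergence and divergence

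Let $\rho_0$ be as in Proposition 1. Denote by $u_O^j$ and $\lambda_j(O)$ the iterates and multipliers of (9) on $\Omega_O$.

We call $O$ *trapping* if it is a nonempty finite union of open intervals with closures in $(0,\rho_0)$ and $u_O^j\to U$. In that case $\lambda_j(O)$ decreases to $\lambda_*$. By Proposition 1 we can fix $\eta_0$ so small that $(\rho_0/3,\rho_0/2)$ is trapping.

### 4.1 Inserting a plateau

**Lemma 3 (Plateaus of arbitrary length).** *Let $O$ be trapping, $N\in\mathbb N$ and $\varepsilon>0$. Then there is $\Delta>0$ such that for every $L\in\mathbb N$ there is a trapping set $O'\supset O$ with*
$$|\lambda_j(O')-\lambda_j(O)|<\varepsilon\ \text{ for }j\le N,\qquad\lambda_L(O')>\lambda_*+\Delta.$$

The point is that the height $\Delta$ does not depend on the length $L$.

*Proof.* By Mosco continuity we can choose $\rho<\inf O$ so small that the first condition holds for all the sets
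$$O_\tau=O\cup(\tau,\rho),\qquad0\le\tau\le\rho.$$
Each iterate depends continuously on $\tau$. By Proposition 1, the set of $\tau$ for which $O_\tau$ is trapping is relatively open in $(0,\rho]$, and it contains $\rho$. Let $(\tau_*,\rho]$ be its component containing $\rho$.

Letting $\tau\downarrow\tau_*$ shows that $\Lambda:=\lim_j\lambda_j(O_{\tau_*})\ge\lambda_*$. If $\Lambda>\lambda_*$, take $\Delta=(\Lambda-\lambda_*)/2$ and $O'=O_\tau$ with $\tau$ slightly above $\tau_*$. It remains to exclude $\Lambda=\lambda_*$.

Assume $\Lambda=\lambda_*$, and let $w$ be any cluster point of the orbit for $O_{\tau_*}$. Choose $L_i\to\infty$ and then $\tau_i\downarrow\tau_*$ such that
$$u^{L_i}_{O_{\tau_i}}\to w,\qquad\lambda_{L_i}(O_{\tau_i})\to\lambda_*.$$
The sets $\{u^j_{O_{\tau_i}}:j\ge L_i\}\cup\{U\}$ lie in a fixed compact subset of $L^p$. Each is a chain that converges to $U$. Along these chains $R(u^{j+1})/\lambda_j\ge\lambda_*/\lambda_{L_i}(O_{\tau_i})\to1$, so by Lemma 1 their steps tend to zero uniformly.

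A subsequence of these sets therefore has a connected Hausdorff limit $\mathcal C\subset\mathcal K$ containing $w$ and $U$. By Mosco continuity, $\mathcal C$ consists of eigenfunctions on $\Omega_{O_{\tau_*}}$ with eigenvalue $\lambda_*$.

If $\tau_*>0$, then $U$ is isolated in $\mathcal C$ by Proposition 1, so $w=U$. Since $w$ was arbitrary, $O_{\tau_*}$ is trapping. This contradicts the choice of $\tau_*$.

If $\tau_*=0$, then $w$ is flat by Proposition 2(b), because $U$ is flat and $\mathcal C$ is connected. Since $w$ was arbitrary, this contradicts Proposition 2(a). ∎

### 4.2 Construction of the examples

**Theorem 2 (Slow convergence and divergence).** *Let $1<p<2$ and $n\ge3$.*

*(a) For every sequence $\varepsilon_j\to0$ there are a bounded domain $\Omega\subset\mathbb R^n$ and a bounded initial function such that the iterates of (IPM) satisfy*
$$R(u^j)-\lim_{i\to\infty}R(u^i)\ge\varepsilon_j\quad\text{for infinitely many }j.$$

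*(b) There are a bounded open set $\Omega\subset\mathbb R^n$ with two components $\Omega_1,\Omega_2$ and an initial function in $W_0^{1,p}(\Omega)\cap L^\infty(\Omega)$ such that*
$$\liminf_{j\to\infty}\|u^j\|_{L^p(\Omega_1)}=0,\qquad\limsup_{j\to\infty}\|u^j\|_{L^p(\Omega_1)}=1.$$
*In particular, the iterates do not converge, not even weakly or up to sign.*

*Proof.* In both parts we construct increasing sequences of trapping sets. At each stage we impose finitely many strict inequalities on finitely many multipliers. We choose $N$ and $\varepsilon$ in Lemma 3 so that all inequalities from earlier stages are preserved. By Mosco continuity, they hold in non-strict form for the union of the sets.

(a) At stage $i$, obtain $\Delta$ from Lemma 3 and choose $L_i>i$ with $\varepsilon_{L_i}<\Delta$. The new trapping set satisfies $\lambda_{L_i}>\lambda_*+\varepsilon_{L_i}$. It also satisfies $\lambda_{N_i}<\lambda_*+1/i$ for some $N_i$.

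For the union $O$, we get $\lambda_j(O)\downarrow\lambda_*$ and
$$R(u_O^{L_i})\ge\lambda_{L_i}(O)\ge\lambda_*+\varepsilon_{L_i}\quad\text{for all }i.$$
So $\Omega=\Omega_O$ has the required property.

(b) Let $\Omega_1=\Omega_O$, and let $\Omega_2$ be a disjoint translate of $\Omega_{\tilde O}$. Start from equal multiples of (9) on the two components. By homogeneity, the $j$-th iterate equals $a_ju_O^j$ on $\Omega_1$ and the translate of $b_ju^j_{\tilde O}$ on $\Omega_2$, where $a_j^p+b_j^p=1$ and
$$(p-1)\log\frac{b_L}{a_L}=\sum_{j<L}\big(\log\lambda_j(O)-\log\lambda_j(\tilde O)\big).\tag{20}$$

Begin with $O=\tilde O=(\rho_0/3,\rho_0/2)$. At an odd stage $i$, keep $\tilde O$ and apply Lemma 3 to $O$. The multipliers are nonincreasing and $\lambda_j(\tilde O)\to\lambda_*$. Hence the sum in (20) is at least
$$L\log(1+\Delta/\lambda_*)-o(L),$$
where neither $\Delta$ nor the $o(L)$ term depends on the set $O'$ chosen for $L$. Take $L>i$ so large that this exceeds $i$. At an even stage, exchange the roles of $O$ and $\tilde O$ to make the sum less than $-i$.

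For the two unions, the ratio $b_L/a_L$ has limit inferior $0$ and limit superior $\infty$. Starting the orbit at its first iterate gives an initial function in $W^{1,p}_0(\Omega)\cap L^\infty(\Omega)$. The orbit is precompact in $L^p$, so weak convergence would imply strong convergence. ∎

## 5 Conclusion

For $1<p<2$ and $n\ge3$, subsequential convergence is the most that holds for the inverse power method on general bounded open sets. Connectedness does not restore any universal rate for the eigenvalues. The instability behind these examples is already present on the ball, where it makes eigenvalues accumulate.

Three questions are left open.

1. Our divergent orbit uses two components, so whole-sequence convergence on connected domains is not decided here.
2. The domains in Theorem 2 have infinitely many windows, and we do not know whether slow convergence occurs on smooth domains.
3. The argument needs $p<2$ and an axis of positive dimension. It gives no information for $p>2$ or in the plane.

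## References

[1] G. Aronsson, Construction of singular solutions to the $p$-harmonic equation and its limit equation for $p=\infty$, *Manuscripta Math.* 56 (1986).

[2] V. Bobkov, Non-Ljusternik–Schnirelman eigenvalues of the pure $p$-Laplacian exist, arXiv:2604.01138.

[3] V. Bobkov, T. Galimov, Inverse iteration method for higher eigenvalues of the $p$-Laplacian, arXiv:2504.12836.

[4] L. A. Caffarelli, Interior a priori estimates for solutions of fully non-linear equations, *Ann. of Math.* 130 (1989).

[5] D. C. Clark, A variant of the Lusternik–Schnirelman theory, *Indiana Univ. Math. J.* 22 (1972).

[6] G. Ercole, Solving an abstract nonlinear eigenvalue problem by the inverse iteration method, *Bull. Braz. Math. Soc.* 49 (2018).

[7] A. Figalli, Y. R.-Y. Zhang, Sharp gradient stability for the Sobolev inequality, *Duke Math. J.* 171 (2022).

[8] J. Fleckinger-Pellé, P. Takáč, An improved Poincaré inequality and the $p$-Laplacian at resonance for $p>2$, *Adv. Differential Equations* 7 (2002).

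[9] J. Heinonen, T. Kilpeläinen, O. Martio, *Nonlinear Potential Theory of Degenerate Elliptic Equations*, Oxford University Press, 1993.

[10] R. Hynd, E. Lindgren, Inverse iteration for $p$-ground states, *Proc. Amer. Math. Soc.* 144 (2016).

[11] J. Laubmann, M. Friedrich, D. Tenbrinck, Duality perspective on nonlinear eigenproblems, arXiv:2511.19188.

[12] J. Laubmann, M. Friedrich, D. Tenbrinck, A dual-norm power method for nonlinear eigenproblems and an application to submodular set functions, arXiv:2612.11375.

[13] J. L. Lewis, K. Nyström, Boundary behavior and the Martin boundary problem for $p$ harmonic functions in Lipschitz domains, *Ann. of Math.* 172 (2010).

[14] G. M. Lieberman, Boundary regularity for solutions of degenerate elliptic equations, *Nonlinear Anal.* 12 (1988).

[15] P. Lindqvist, A nonlinear eigenvalue problem, in *Topics in Mathematical Analysis*, World Scientific, 2008.

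[16] S. Sakaguchi, Concavity properties of solutions to some degenerate quasilinear elliptic Dirichlet problems, *Ann. Scuola Norm. Sup. Pisa* 14 (1987).

[17] P. Tolksdorf, Regularity for a more general class of quasilinear elliptic equations, *J. Differential Equations* 51 (1984).

[18] N. S. Trudinger, On Harnack type inequalities and their application to quasilinear elliptic equations, *Comm. Pure Appl. Math.* 20 (1967).

[19] On the spectrum of the Dirichlet $p$-Laplacian, arXiv:2612.42823.

[20] Non-Ljusternik–Schnirelmann eigenvalues of the Dirichlet $p$-Laplacian for every $p\ne2$, arXiv:2612.42839.
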